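# Sublinear-Time Approximation of Convex Co-clustering for Bounded Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex co-clustering (CoCo) partitions every mode of a $D$-way tensor by solving a single convex program. Existing algorithms process all $n$ entries in each iteration. We show that, at fixed accuracy, almost none of the entries need to be read. For any tensor with bounded entries and any given weights, an implicit approximation of the CoCo estimator and approximate cluster labels can be computed from polylogarithmically many fibers. The running time is nearly linear in the size of the similarity graphs. For cubical tensors with sparse graphs it is $n^{1/D}$ up to logarithmic factors, which is optimal for producing the labels. The same method handles sparse tensors of fixed order with bounded slice norms. It also determines, up to logarithmic factors, the worst-case fraction of randomly observed entries needed to approximate the complete-data labels. Finally, high accuracy costs only polylogarithmically many iterations' worth of work, plus a term polynomial in the graph size. The exponents in our bounds are large, so these are results on complexity and not yet practical procedures.

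**Keywords:** Convex Clustering, Multiway Data, Random Walks, Sublinear Algorithms, Missing Data

## 1. Introduction

We study how much of a tensor must be examined, and how much computation must be spent, to co-cluster it. The CoCo estimator of Chi, Gaines, Sun, Zhou and Yang (2020) fits an $n_1\times\cdots\times n_D$ array under a penalty that fuses similar slices along each mode. The fit is unique, is stable under perturbation of the data, and does not need the numbers of clusters in advance.

Its weakness is cost. The answer one wants consists of $n_1+\cdots+n_D$ labels, yet the optimization problem has $n=n_1\cdots n_D$ coupled variables. Chi et al. (2020) close by asking for more scalable algorithms, including stochastic ones, and for algorithms that exploit sparsity. In their application more than 99% of the entries were missing and had to be imputed before clustering.

In this paper we show that, at fixed accuracy, the complexity of CoCo is governed by the sum of the mode sizes and not by their product. Let $N$ be the total number of vertices and edges in the $D$ similarity graphs, which we take as given. We suppress factors polylogarithmic in $n$, in the inverse accuracy and in the range of the weights.

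1. **Sublinear time.** Suppose the entries lie in $[-1,1]$. An implicit fit within root mean square distance $\epsilon$ of the CoCo estimator, and approximate labels, can be found from $\mathrm{poly}(1/\epsilon)$ fibers in time $N\,\mathrm{poly}(1/\epsilon)$. No model for the data and no expansion property of the graphs is assumed. At fixed accuracy, the number of entries read is optimal for producing the labels.
2. **Sparse and incomplete tensors.** For fixed $D$ and bounded slice norms, the time is nearly linear in $N$ plus the number of nonzero entries. If the entries are bounded and missing completely at random, about $\sqrt{n\max_d n_d}$ observations suffice to approximate the complete-data labels at fixed accuracy. This many are needed in the worst case.
3. **High accuracy.** With only polylogarithmic dependence on $1/\epsilon$, the estimator can be computed for the price of polylogarithmically many iterations of the algorithm of Chi et al. (2020), plus $\mathrm{poly}(N)$. For cubical tensors with sparse graphs, the time is at most $n^{1+1/(2D)}$ for every $D\ge3$, and is nearly linear once $D$ exceeds a large absolute constant.

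Thus CoCo has a computational blessing of dimensionality: for a given number of entries, these bounds improve as the number of modes grows.

Three lines of research are related. The first develops solvers for this estimator. These include Dykstra-type alternation (Chi, Allen and Baraniuk, 2017), dual projected gradient (Chi et al., 2020) and variants of ADMM (Weylandt, 2019). Ho, Lin and Jordan (2019) prove linear convergence for related problems under an error bound whose constant depends on the instance. Interior point methods for sums of norms (Xue and Ye, 1997) solve a system in all $n$ variables at each step. To our knowledge, every earlier CoCo algorithm reads the whole tensor, and none has a nearly linear worst-case bound on its total time.

The second line reduces the data. Wang et al. (2023) apply random projections to convex clustering along one mode, which still requires reading all entries. Frieze and Kannan (1999) build block approximations of bounded arrays by sampling, but these do not approximate the minimizer of a graph-weighted objective. The third line recovers planted partitions in tensor block models (Han et al., 2022). Our target is the estimator itself, on arbitrary data.

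Section 2 fixes notation and tools. Section 3 rewrites CoCo in terms of random walks. Section 4 states the main results, Section 5 describes the algorithms, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation

Throughout, $D\ge2$, $n_d\ge2$ and $n_{-d}=n/n_d$. A tensor $U$ has vectorization $u$ and mode-$d$ matricization $U_{(d)}\in\mathbb R^{n_d\times n_{-d}}$. We call the rows $U_{d,i}$ of this matrix *slices* and its columns *fibers*. The product $U\times_dP$ has matricization $PU_{(d)}$.

For any array, $\|\cdot\|_{\rm rms}$ is the Frobenius norm divided by the square root of the number of entries. We call $U$ *slice-bounded* if $\|U_{d,i}\|_{\rm rms}\le1$ for all $d$ and $i$. This property is preserved by convex combinations. It is also preserved by multiplication along any mode by a doubly stochastic matrix, since such a matrix averages the slices in its own mode and has operator norm one.

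Mode $d$ carries a similarity graph with edge set $E_d$ and positive weights $w_e$. For $e=(i,j)\in E_d$, let $\Delta_e$ be the row vector with $1$ in position $i$ and $-1$ in position $j$. Put $A_eu=\mathrm{vec}(U\times_d\Delta_e)$ and $c_e=\gamma w_e$. The CoCo estimator $\hat U$ is the minimizer of

$$
F(U)=\tfrac12\|X-U\|_F^2+\sum_{d=1}^DR_d(U),\qquad R_d(U)=\sum_{e\in E_d}c_e\|A_eu\|_2 .
$$

We write

$$
m=\sum_d|E_d|,\qquad N=\sum_d(n_d+|E_d|),\qquad Z=\sum_d(n_d+|E_d|)\,n_{-d}.
$$

One iteration of the algorithm of Chi et al. (2020) costs $O(Z)$. The graphs are *sparse* if $|E_d|=O(n_d)$, as for nearest neighbor weights, and then $Z=O(Dn)$.

Let $\kappa\ge1$ be such that every $c_e\in[1/\kappa,\kappa]$, and let $\epsilon\in(0,1/2)$. The notation $\tilde O$ hides powers of $\log(n\kappa/\epsilon)$, and hence powers of $D$. The letter $C$ denotes absolute constants. Time is counted in arithmetic operations.

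### 2.2 Basic Algorithmic Tools

**(T1) Laplacian computations** (Spielman and Teng, 2014; Orecchia, Sachdeva and Vishnoi, 2012). Let $L$ be the Laplacian of a weighted graph with $s$ vertices and edges. Then $(I+L)^{-1}v$ and $e^{-L}v$ can be computed to accuracy $\xi\|v\|_2$ in time $s\,\mathrm{polylog}(s(2+\|L\|)/\xi)$.

**(T2) Congestion approximators** (Peng, 2016; Li, Rao and Wang, 2025). Take a connected graph with $s$ edges whose capacities differ by a factor of at most $\kappa'$. Let $\mathrm{opt}(q)$ be the least congestion of a flow meeting the demands $q$. In time $s\,\mathrm{polylog}(s\kappa')$ one can construct a matrix $\Gamma$ such that, with high probability,

$$
\|\Gamma q\|_\infty\le\mathrm{opt}(q)\le\alpha\|\Gamma q\|_\infty\quad\text{for all demands }q,\qquad\alpha=\mathrm{polylog}(s\kappa').
$$

Products with $\Gamma$ and $\Gamma^{\sf T}$ obey the same time bound. The rows of $\Gamma$ are normalized cut indicators, so stacking independent runs reduces the failure probability.

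**(T3) Exponential sums** (Beylkin and Monzón, 2010; Sachdeva and Vishnoi, 2014). There are $\mathrm{polylog}(\kappa'/\xi)$ explicit pairs $\omega_j,t_j>0$ such that $\sum_j\omega_je^{-t_jx}$ is within a factor $1\pm\xi$ of $1/x$ on $[1,\kappa']$.

We run (T1) and (T3) with $\xi=(\epsilon/(n\kappa))^C$, and give each randomized subroutine a failure probability of that order. Their outputs are multiplied only by quantities bounded by a fixed power of $n\kappa/\epsilon$. For large $C$, the errors therefore have a negligible effect on every computed number and sampling distribution, and we write the proofs as if (T1) and (T3) were exact.

## 3. A Random Walk Formulation of Co-clustering

Assign a resistance $r_e>0$ to each edge, and define

$$
L_d(r)=\sum_{e\in E_d}\frac{\Delta_e^{\sf T}\Delta_e}{r_e},\qquad M(r)=I+\sum_e\frac{A_e^{\sf T}A_e}{r_e},
$$

$$
\Phi(r)=\tfrac12x^{\sf T}\big(I-M(r)^{-1}\big)x+\tfrac12\sum_ec_e^2r_e .
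$$

**Proposition 1.** *The function $\Phi$ is convex, $\inf\Phi=\min F$, and*

$$
\|M(r)^{-1}x-\hat u\|_2^2\le2\big(\Phi(r)-\inf\Phi\big).
$$

*Moreover, $M(r)^{-1}=\int_0^\infty e^{-t}\bigotimes_de^{-tL_d(r)}\,dt$ is doubly stochastic.*

The fit therefore averages the data over $D$ random walks, one in each mode, which are independent given their common duration. The only unknowns are the $m$ resistances. The ingredients of this proposition are standard. The quadratic representation of a norm is reviewed by Bach et al. (2012) and is used for convex clustering by Touw, Groenen and Terada (2022). Matrices of the form $M(r)$ appear in Chi et al. (2019) and Weylandt (2019).

The difficulty is to find good walks without reading the tensor. We first decouple the modes. Write $\mathrm{prox}_{\eta R_d}(V)$ for the minimizer of $\frac12\|V-U\|_F^2+\eta R_d(U)$. For $\eta\in(0,1)$, a *sweep* replaces $V$ by $(1-\eta)V+\eta X$ and then applies $\mathrm{prox}_{\eta R_1},\dots,\mathrm{prox}_{\eta R_D}$ in turn. The pull toward $X$ follows Halpern (1967).

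**Proposition 2.** *Let $\|X\|_{\rm rms}\le1$. Perform $T$ sweeps starting from $V=X$, computing each proximal map with root mean square error at most $\beta$. Then*

$$
\|V-\hat U\|_{\rm rms}\le\sqrt{2\eta}+2e^{-\eta T}+D\beta/\eta .
$$

Neither the graphs nor the weights enter this bound, because smoothing along one mode cannot increase the penalty along another. A sweep also uses only convex combinations and averaging, which will let us simulate it by sampling.

We next show that a proximal map needs very little information about its input.

**Definition 1.** A *$\delta$-sketch* of $V$ along mode $d$ is a matrix $S\in\mathbb R^{n_d\times k}$ such that $SS^{\sf T}$ is within $\delta$, entry by entry, of $G=V_{(d)}V_{(d)}^{\sf T}/n_{-d}$.

**Proposition 3.** *Let $V$ be slice-bounded and $\delta\le1$. From a $\delta$-sketch along mode $d$ with $k$ columns, one can find with high probability resistances such that $P=(I+L_d(r))^{-1}$ satisfies*

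$$
\|V\times_dP-\mathrm{prox}_{\eta R_d}(V)\|_{\rm rms}\le\sqrt{12\delta}.
$$

*The time is $Nk^2\delta^{-2}\,\mathrm{polylog}(n\kappa k/(\eta\delta))$.*

## 4. Properties

### 4.1 Computational Properties at Fixed Accuracy

Exact equality of two slices cannot be decided from a small sample, so we allow a tolerance.

**Definition 2.** Labels for the slices are *$\epsilon$-faithful* if, in each mode $d$, at most $\epsilon n_d$ indices can be discarded so that the remaining indices satisfy two conditions:

- $i$ and $j$ have the same label if $\hat U_{d,i}=\hat U_{d,j}$;
- $i$ and $j$ have different labels if $\|\hat U_{d,i}-\hat U_{d,j}\|_{\rm rms}>\epsilon$.

If distinct fitted slices are more than $\epsilon$ apart, such labels reproduce the CoCo partitions on all but an $\epsilon$ fraction of each mode.

**Theorem 1.** *Let the entries of $X$ lie in $[-1,1]$, and let the graphs and weights be given. A randomized algorithm reads $\tilde O(\epsilon^{-C})$ adaptively chosen fibers, runs in time $\tilde O(N\epsilon^{-C})$, and with probability at least $0.9$ returns*

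1. *a description of a doubly stochastic $n\times n$ matrix $Q$ with $\|Qx-\hat u\|_{\rm rms}\le\epsilon$;*
2. *$\epsilon$-faithful labels.*

*Any specified entry of $Qx$ can then be estimated to within $\epsilon$, with high probability, within the same bounds.*

For a cubical tensor with sparse graphs and fixed $\epsilon$, the time is $\tilde O(n^{1/D})$. It is sublinear already for convex biclustering. The number of fibers does not depend on the number of edges, and the weights may depend on $X$ in any way.

### 4.2 Sparse and Incomplete Tensors

**Theorem 2.** *Fix $D$. Let $X$ be slice-bounded and given as a list of its $\mathrm{nnz}(X)$ nonzero entries. With probability at least $0.9$, both outputs of Theorem 1 can be computed in time $\tilde O((\mathrm{nnz}(X)+N)\epsilon^{-C})$. The power of the hidden logarithm depends on $D$.*

Any tensor becomes slice-bounded when it and $\gamma$ are rescaled. If no slice has more than a constant multiple of the average squared norm in its mode, the resulting Frobenius error is $O(\epsilon\|X\|_F)$.

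**Theorem 3.** *Fix a tensor $X$ with entries in $[-1,1]$, and fix the graphs and weights. Suppose each entry is observed independently with a known probability $q$. There is a threshold*

$$
q_0=\tilde O(\epsilon^{-C})\sqrt{\max_dn_d/n}
$$

*such that, for $q\ge q_0$, a polynomial-time algorithm returns with probability at least $0.9$ labels that are $\epsilon$-faithful to the CoCo estimator of the complete tensor.*

No low-rank assumption is made, so the theorem covers tensors whose missing entries cannot be imputed. The sample sizes in Theorems 1 and 3 are optimal up to logarithmic factors at fixed accuracy, as the next result shows when mode 1 is the longest.

**Proposition 4.** *Let $n_1\ge16$ be even and $n_{-1}\ge16\log(10n_1)$. Take uniform weights and any sufficiently small $\gamma\ge0$. Consider a procedure that either*

1. *reads at most $n_1/4$ adaptively chosen entries, or*
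2. *observes each entry independently with probability $q\le0.1\sqrt{n_1/n}$.*

*On some tensor with entries $\pm1$, it fails with probability at least $1/3$ to return $0.1$-faithful labels.*

### 4.3 Computational Properties at High Accuracy

**Theorem 4.** *Let $\|X\|_{\rm rms}\le1$, and let the graphs and weights be given. With probability at least $0.9$, a tensor $U$ with $\|U-\hat U\|_{\rm rms}\le\epsilon$ can be computed explicitly in time*

$$
\tilde O\Big(\min\big\{Z+N^C,\ \sqrt N\,(Z+N^3)\big\}\Big).
$$

Here $\epsilon$ enters only through logarithms. For cubical tensors with sparse graphs, the second bound is $\tilde O(n^{1+1/(2D)})$ when $D\ge3$. The first is $\tilde O(n)$ when $D\ge C$, which is the time needed to write the answer, up to logarithmic factors.

**Remark.** Suppose distinct fitted slices are known to be at least $g$ apart in root mean square. Taking $\epsilon=g/(5\sqrt{\max_dn_d})$ makes every slice accurate to $g/5$. This decides exactly which edges are fused, with polylogarithmic dependence on $1/g$.

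## 5. Estimation Algorithm

### 5.1 Sweeping without Forming the Tensor

Theorems 1–3 share one algorithm and differ only in how the sketches are obtained.

> **Algorithm 1**
>
> Set $\eta=\epsilon^2/18$, $T=\lceil\eta^{-1}\log(6/\epsilon)\rceil$, $\delta=\frac1{12}\big(\frac{\epsilon\eta}{3D}\big)^2$ and $V=X$. Repeat $T$ times:
>
> 1. Set $V\leftarrow(1-\eta)V+\eta X$.
> 2. For $d=1,\dots,D$: obtain a $\delta$-sketch of $V$ along mode $d$, compute $P$ by Proposition 3, and set $V\leftarrow V\times_dP$.

Only the resistances are stored. At every moment they determine $V$ through

$$
V=\sum_{s=0}^T\theta_s\,X\times_1Q_{1,s}\times_2\cdots\times_DQ_{D,s}.\tag{1}
$$

Here $\theta$ is a known probability vector, and each $Q_{d,s}$ is a product of at most $T$ of the matrices $P$. In particular, $v=Qx$ with $Q$ doubly stochastic. A fiber of $V$ is estimated by running the walks in the other $D-1$ modes and reading the fiber of $X$ at which they end. Sampling paths to evaluate a matrix inverse goes back to Ulam and von Neumann (Forsythe and Leibler, 1950).

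### 5.2 Reaching High Accuracy

For Theorem 4 we minimize $\Phi(r)-\mu\sum_e\log r_e$ while repeatedly halving $\mu$. Standard path following spends about $\sqrt m$ Newton steps on each halving, and each step involves the whole tensor. We instead build one data structure per halving. It supplies the linear part of $\Phi$ exactly, and lets random walks estimate the remainder with an error proportional to $\mu$. The cost of sampling therefore does not grow polynomially as $\mu$ decreases.

## 6. Discussion

At fixed accuracy, convex co-clustering of a bounded tensor is almost as cheap as reading its similarity graphs. High accuracy is almost as cheap as reading the tensor when the graphs are sparse and the tensor is cubical with enough modes.

The results have three limitations. First, the exponents are large. Our proof of part 1 of Theorem 1 reads $\tilde O(\epsilon^{-20})$ fibers, and the constant $C$ in Theorem 4 is several dozen. We have not implemented the algorithms. Second, the cost of constructing the weights is not included. Third, we approximate the CoCo estimator and make no claim about its distance from a true signal.

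Two open problems are to obtain a practical dependence on $\epsilon$ in Theorem 1, and to decide whether high accuracy is possible in nearly linear time already for $D=3$.

## Summary of Appendix

Appendix A proves Propositions 1–3. Appendix B proves Theorems 1–3. Appendix C proves the lower bounds, and Appendix D proves Theorem 4.

## Appendix A. Proofs for the Random Walk Formulation

### A.1 Proof of Proposition 1

Direct minimization shows that

$$
\Phi(r)=\min_u\Big\{\tfrac12\|x-u\|^2+\tfrac12\sum_e\big(\|A_eu\|^2/r_e+c_e^2r_e\big)\Big\},\tag{2}
$$

with minimizer $M(r)^{-1}x$. The expression in braces is jointly convex in $(u,r)$, so $\Phi$ is convex. Its infimum over $r$ is $F(U)$. Hence $\inf\Phi=\min F$ and $F(M(r)^{-1}x)\le\Phi(r)$. The error bound follows because $F$ is 1-strongly convex.

The matrix $M(r)-I$ is a sum of $D$ commuting matrices, the $d$th of which applies $L_d(r)$ along mode $d$. Thus $e^{-tM(r)}=e^{-t}\bigotimes_de^{-tL_d(r)}$. Each $e^{-tL_d(r)}$ is symmetric and stochastic, and integrating over $t$ finishes the proof. ∎

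### A.2 Proof of Proposition 2

Apply Proposition 1 to the edges of mode $d$ alone, along a minimizing sequence of resistances. The set of doubly stochastic matrices is compact, so $\mathrm{prox}_{\eta R_d}(V)=V\times_dP$ for some doubly stochastic $P$ depending on $V$. Since $\|P\|\le1$ and products along different modes commute,

$$
R_{d'}\big(\mathrm{prox}_{\eta R_d}(V)\big)\le R_{d'}(V)\qquad(d'\ne d).\tag{3}
$$

These proximal maps are nonexpansive and fix zero. An exact sweep is therefore a $(1-\eta)$-contraction, and its fixed point $U^\eta$ satisfies $\|U^\eta\|_F\le\|X\|_F$.

Let $V^0=(1-\eta)U^\eta+\eta X$ and $V^d=\mathrm{prox}_{\eta R_d}(V^{d-1})$, so that $V^D=U^\eta$. From $V^{d-1}-V^d\in\eta\,\partial R_d(V^d)$ we get

$$
2\eta R_d(V^d)+\|V^d-\hat U\|_F^2\le2\eta R_d(\hat U)+\|V^{d-1}-\hat U\|_F^2 .
$$

By (3), $R_d(U^\eta)\le R_d(V^d)$. Put $a=U^\eta-\hat U$ and $b=X-\hat U$. Optimality of $\hat U$ gives $\sum_dR_d(U^\eta)\ge\sum_dR_d(\hat U)+\langle a,b\rangle$. Summing the last display over $d$ thus yields

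$$
2\eta\langle a,b\rangle+\|a\|_F^2\le\|a+\eta(b-a)\|_F^2 .
$$

After expansion this reads $2\|a\|_F^2\le\eta\|b-a\|_F^2$. Since $b-a=X-U^\eta$, we obtain $\|U^\eta-\hat U\|_{\rm rms}\le\sqrt{2\eta}$.

By nonexpansiveness, an inexact sweep differs from the exact sweep of the same input by at most $D\beta$. After $T$ sweeps the distance to $U^\eta$ is at most $2(1-\eta)^T+D\beta/\eta$. ∎

### A.3 Proof of Proposition 3

Divide $S$ by $\sqrt{1+\delta}$. Its rows now have norm at most one, and $SS^{\sf T}$ is within $2\delta$ of $G$ entrywise. Put $b_e=\eta c_e/\sqrt{n_{-d}}$ and

$$
f_S(W)=\tfrac12\|S-W\|_F^2+\sum_{e=(i,j)\in E_d}b_e\|W_{i:}-W_{j:}\|_2 .
$$

With $\bar V=V_{(d)}/\sqrt{n_{-d}}$, the desired proximal point is $\sqrt{n_{-d}}$ times the minimizer of $f_{\bar V}$.

**Step 1: minimizing $f_S$ to within $\delta n_d$.** We precondition with a congestion approximator, an idea of Sherman (2013). Give edge $e$ capacity $b_e$, and join every vertex to a new ground vertex by an edge of capacity one. Let the ground absorb the net demand, so that demands range over $\mathbb R^{n_d}$. By linear programming duality, $\mathrm{opt}$ is the norm dual to

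$$
\|v\|_+=\sum_i|v_i|+\sum_{e=(i,j)}b_e|v_i-v_j| .
$$

Dualizing (T2) gives two facts. First, $\|\Gamma^{\sf T}y\|_+\le\|y\|_1$. Second, every $v$ equals $\Gamma^{\sf T}y$ for some $y$ with $\|y\|_1\le\alpha\|v\|_+$.

The minimizer $W^*$ of $f_S$ has rows of norm at most one, as they are averages of rows of $S$. Its penalty is at most $f_S(0)\le n_d/2$. Hence $\sum_l\|W^*_{:l}\|_+\le\frac32\sqrt k\,n_d$. So $W^*=\Gamma^{\sf T}Y^*$ for a matrix $Y^*$ in the entrywise $\ell_1$ ball of radius $\frac32\alpha\sqrt k\,n_d$.

Define $\tilde f\le f_S$ by replacing each row loss $\frac12t^2$, where $t=\|S_{i:}-W_{i:}\|_2$, with $2t-2$ when $t>2$. The function $Y\mapsto\tilde f(\Gamma^{\sf T}Y)$ is convex and 2-Lipschitz in the $\ell_1$ norm. Entropic mirror descent (Beck and Teboulle, 2003) minimizes it over the ball to within $\delta n_d$ in $k\delta^{-2}$ steps, each costing $kN$, up to logarithmic factors.

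Project each row of the resulting matrix $\Gamma^{\sf T}Y$ onto the unit ball. This does not increase $\tilde f$, and afterwards $\tilde f=f_S$. We obtain $W$ with $f_S(W)\le\min f_S+\delta n_d$.

**Step 2: transfer to $V$.** Put $P_r=(I+L_d(r))^{-1}$. The function associated with $f_S$ by Proposition 1 is

$$
\Phi_S(r)=\tfrac12\langle SS^{\sf T},I-P_r\rangle+\tfrac12\sum_eb_e^2r_e ,
$$

and $\Phi_{\bar V}$ is the same with $G$ in place of $SS^{\sf T}$. Since $P_r$ is doubly stochastic, the absolute entries of $I-P_r$ sum to at most $2n_d$. Therefore $|\Phi_S(r)-\Phi_{\bar V}(r)|\le2\delta n_d$ *simultaneously for all $r$*.

Choose

$$
r_e=\frac{\|W_{i:}-W_{j:}\|_2}{b_e}+\frac{2\delta n_d}{|E_d|\,b_e^2}.
$$

By (2), $\Phi_S(r)\le f_S(W)+\delta n_d\le\inf\Phi_S+2\delta n_d$. Consequently $\Phi_{\bar V}(r)\le\inf\Phi_{\bar V}+6\delta n_d$. By Proposition 1, $P_r\bar V$ is within squared Frobenius distance $12\delta n_d$ of the minimizer of $f_{\bar V}$. Rescaling gives the claim. ∎

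## Appendix B. Proofs of Theorems 1–3

### B.1 From Sketches to Fits and Labels

In all three theorems $X$ is slice-bounded, and so is every tensor in Algorithm 1. Given the sketches, Propositions 2 and 3 bound the final error by $\epsilon/3+\epsilon/3+\epsilon/3$.

To obtain labels, set

$$
J=\lceil25\log(100N^2)\rceil,\qquad\rho=\frac{\epsilon^2}{200DJ},\qquad\epsilon'=\frac{\rho\sqrt\epsilon}5 .
$$

Run Algorithm 1 with accuracy $\epsilon'$. Then take an $\epsilon'^2$-sketch of its output $V$ along each mode. Fix a mode $d$, and let $s_i$ be the rows of the sketch. Each $\|s_i-s_j\|_2$ is within $2\epsilon'$ of $\|V_{d,i}-V_{d,j}\|_{\rm rms}$.

Call $i$ *good* if $\|V_{d,i}-\hat U_{d,i}\|_{\rm rms}\le\epsilon'\sqrt{2/\epsilon}$. At most $\epsilon n_d/2$ indices are not good. For good $i$ and $j$,

$$
\Big|\,\|s_i-s_j\|_2-\|\hat U_{d,i}-\hat U_{d,j}\|_{\rm rms}\Big|\le\rho\le\epsilon/2 .
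$$

Using the hash functions of Datar et al. (2004), label $i$ by the vector $(\lfloor\langle g_l,s_i\rangle/\epsilon+u_l\rfloor)_{l\le J}$. Here the $g_l$ are standard Gaussian vectors and the $u_l$ are uniform on $[0,1]$, all independent.

Two rows at distance at least $\epsilon/2$ differ in a given coordinate of the label with probability at least $\mathbb P(|N(0,1)|\ge2)>1/25$. With probability at least $0.99$, all such pairs in all modes receive different labels.

Two rows at distance at most $\rho$ receive different labels with probability at most $J\rho/\epsilon$. Fix a good representative in each class of equal fitted slices that has one. Discard the good indices whose label differs from that of their representative. By Markov's inequality, the probability that more than $\epsilon n_d/2$ are discarded in some mode is at most $2DJ\rho/\epsilon^2=0.01$. Discarding also the indices that are not good shows that the labels are $\epsilon$-faithful.

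It remains to construct $\tilde O(\epsilon^{-C})$ sketches, each with $1/\delta=\tilde O(\epsilon^{-C})$. Every sketch uses fresh randomness, so we may regard the representation (1) as fixed.

### B.2 Proof of Theorem 1

Fix a mode $d$ and a fiber position $\mathbf j=(j_{d'})_{d'\ne d}$. Draw $s$ from $\theta$. For each $d'\ne d$, independently draw an index from row $j_{d'}$ of $Q_{d',s}$. Read the mode-$d$ fiber of $X$ at the indices drawn, and multiply it by $Q_{d,s}$.

The result lies in $[-1,1]^{n_d}$. By (1), its expectation is the fiber of $V$ at $\mathbf j$. The required rows and the final product take at most $T$ solves per mode, so one draw costs $\tilde O(TN)$ by (T1).

Now choose $\mathbf j$ uniformly, and let $y$ be the average of $\lceil2/\delta\rceil$ independent draws at this $\mathbf j$. Conditional covariances of the coordinates of $y$ are at most $\delta/2$ in absolute value, so $|\mathbb E\,y_iy_j-G_{ij}|\le\delta/2$. Let the columns of $S$ be $k$ independent copies of $y/\sqrt k$. By Hoeffding's inequality, $S$ fails to be a $\delta$-sketch with probability at most $2n_d^2e^{-k\delta^2/8}$.

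Thus $k=\tilde O(\delta^{-2})$ suffices. A sketch reads $\tilde O(\delta^{-3})$ fibers and takes time $\tilde O(TN\delta^{-3})$. With Proposition 3 and Section B.1, this gives the stated bounds. Averaging $\tilde O(\epsilon^{-2})$ draws at a specified position estimates an entry of $Qx$. ∎

### B.3 Proof of Theorem 2

We use product sketches, as in Ahle et al. (2020). Draw independent uniform sign vectors $g_{d'}\in\{\pm1\}^{n_{d'}}$ for $d'\ne d$. Let $y\in\mathbb R^{n_d}$ be the contraction of $V$ with these vectors, divided by $\sqrt{n_{-d}}$. Then $\mathbb E\,y_iy_j=G_{ij}$.

By (1), computing $y$ only requires contracting $X$ with the vectors $Q_{d',s}^{\sf T}g_{d'}$ and applying $Q_{d,s}$, for each $s$. This takes time $\tilde O(T\,\mathrm{nnz}(X)+T^2N)$.

Each $y_i$ is a polynomial of degree $D-1$ in independent signs, with $\mathbb E\,y_i^2\le1$. Hypercontractivity gives $\|y_iy_j\|_{L^p}\le(2p)^{D-1}$ for $p\ge2$. By the Marcinkiewicz–Zygmund inequality, an average of $k$ copies deviates from $G_{ij}$ by $O(\sqrt{p/k}\,(2p)^{D-1})$ in $L^p$. Take $p=C\log(n\kappa/\epsilon)$ and $k=C\delta^{-2}(2p)^{2D-1}$. Markov's inequality and a union bound show that $k$ copies of $y/\sqrt k$ form a $\delta$-sketch with high probability. ∎

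### B.4 Proof of Theorem 3

We will need $H=\tilde O(\epsilon^{-C})$ independent samples of the entries. Define $q'\ge q/H$ by $1-(1-q')^H=q$. For each observed entry, draw $H$ independent Bernoulli$(q')$ indicators conditioned on not all being zero, and place the entry in the indicated samples. This produces $H$ independent samples of rate $q'$.

Let $Q_i$ be the $n_{-d}\times n$ block of rows of $Q$ that produces slice $i$ of $V$, and put $B=Q_i^{\sf T}Q_j$. Then $G_{ij}=x^{\sf T}Bx/n_{-d}$. Since $\|Q_i\|\le1$ and $V$ is slice-bounded, each of $\|B\|_F^2$, $\|Bx\|^2$ and $\|B^{\sf T}x\|^2$ is at most $n_{-d}$.

Take two unused samples. Form $x'$ and $x''$ by dividing the sampled entries by $q'$ and setting the others to zero. Their coordinates are independent, are unbiased for those of $x$, and have variance at most $1/q'$. So $x'^{\sf T}Bx''/n_{-d}$ is unbiased for $G_{ij}$, with variance at most

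$$
\frac1{n_{-d}}\Big(\frac2{q'}+\frac1{q'^2}\Big)\le\frac3{q'^2n_{-d}} .
$$

If $q'^2n_{-d}\ge108/\delta^2$, the estimate is within $\delta/3$ of $G_{ij}$ with probability at least $3/4$. This condition holds in every mode for $q\ge q_0$. Entrywise medians over logarithmically many pairs of samples give a matrix $\hat G$ within $\delta/3$ of $G$ with high probability.

By semidefinite programming, find a positive semidefinite matrix within $2\delta/3$ of $\hat G$ entrywise. The problem is feasible with room to spare, as $G$ shows. The square root of the solution is a $\delta$-sketch. ∎

## Appendix C. Proof of Proposition 4

Choose a uniformly random perfect matching of the mode-1 indices. Give the two slices in each pair the same uniform sign vector, independently across pairs. By Hoeffding's inequality, all unmatched slices are at root mean square distance at least one, except with probability $n_1^2e^{-n_{-1}/8}\le0.01$.

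The penalty is $\sqrt2\sum_ec_e$-Lipschitz, so $\|\hat U-X\|_F\le0.1$ for small $\gamma$. Unmatched fitted slices are then at least $0.8$ apart. Matched slices have equal fits, by uniqueness of $\hat U$ and symmetry of the weights.

Given labels, guess that two indices are partners when they form a label class of size two. Suppose the labels are $0.1$-faithful and the separation above holds. Each discarded index spoils at most two pairs: its own, and one whose label it shares. So at least $0.6n_1$ indices get their correct partner. If the procedure succeeds with probability $p$, the expected fraction of correct guesses is at least $0.6(p-0.01)$.

**Case 1.** At least $3n_1/4$ slices are never touched. Call their number $u$. Given what was read, their indices are exchangeable, so each gets its correct partner with probability at most $1/(u-1)$. The expected number of correct guesses is at most $n_1/4+2\le0.375n_1$.

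**Case 2.** Fix $i$. Reveal the whole matching except the pair of $i$ and one other pair chosen uniformly. The three matchings of the remaining four indices are equally likely. With probability at least $1-6q^2n_{-1}\ge0.94$, no two of these four slices are observed at a common position. On that event, the observations have the same distribution under all three matchings. So $i$ gets its correct partner with probability at most $1/3+0.06$.

In both cases $p<2/3$. Some tensor in the support therefore has failure probability at least $1/3$. ∎

## Appendix D. Proof of Theorem 4

Divide $X$ and all $c_e$ by $\sqrt n$, so that $\|x\|_2\le1$ and we seek Euclidean error $\epsilon$. Let $r^\mu$ be the minimizer of

$$
\Psi_\mu(r)=\Phi(r)-\mu\sum_e\log r_e .
$$

Call $r$ *$\mu$-central* if $\Psi_\mu(r)\le\min\Psi_\mu+\mu$.

Since $\partial_e\Phi(r^\mu)=\mu/r_e^\mu$, convexity gives

$$
\Psi_\mu(r)-\Psi_\mu(r^\mu)\ge\mu\sum_e(t_e-1-\log t_e),\qquad t_e=r_e/r_e^\mu .
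$$

A central point therefore has every $t_e\in[1/7,4]$. Convexity also gives $\Phi(r^\mu)\le\inf\Phi+m\mu$. Hence a central point satisfies $\Phi(r)\le\inf\Phi+4m\mu$. By Proposition 1, it suffices to find a central point with $\mu\le\epsilon^2/(8m)$ and return $M(r)^{-1}x$. This last solve costs $\tilde O(Z)$, because $M(r)-I$ is the Laplacian of the product graph.

The first term of $\Phi$ lies in $[0,1/2]$, so the point $r_e=2/c_e^2$ is 1-central. With $u=M(r)^{-1}x$, stationarity reads $c_e^2r_e=2\mu+\|A_eu\|^2/r_e$. This places $r_e^\mu$ in $[2\mu/c_e^2,(2\mu+1)/c_e^2]$, so all resistances below are polynomially bounded, as Section 2.2 requires.

For the first bound of the theorem, it remains to pass from a $\mu$-central point $r^0$ to a $\mu/2$-central point in time $\tilde O(Z+N^C)$.

### D.1 Auxiliary Lemmas

Write $r_e=r_e^0(1+z_e)$. Stack the $A_e$ into a matrix $A$. Let $\mathbf R$ be diagonal with value $r_e$ on block $e$, and let $\Sigma=AA^{\sf T}+\mathbf R$. A subscript $0$ denotes the value at $z=0$. By the Woodbury identity,

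$$
\Phi(r)=\tfrac12(Ax)^{\sf T}\Sigma^{-1}Ax+\tfrac12\sum_ec_e^2r_e .\tag{4}
$$

Let $u^0=M_0^{-1}x$ and $\lambda^0=\Sigma_0^{-1}Ax$, whose blocks are $\lambda^0_e=A_eu^0/r_e^0$. Let $\sigma(z)=(\mathbf R-\mathbf R_0)\lambda^0$, whose blocks are $z_eA_eu^0$. Substituting $Ax=\Sigma\lambda^0-\sigma(z)$ in (4) gives

$$
\Phi(r)=\Phi(r^0)+\tfrac12\sum_er_e^0z_e\big(c_e^2-\|\lambda_e^0\|^2\big)+B(z),\qquad B(z)=\tfrac12\sigma(z)^{\sf T}\Sigma^{-1}\sigma(z).\tag{5}
$$

The linear term is known after one solve. The Woodbury identity also gives

$$
2B(z)=\min_v\big\{\|v\|^2+\|\mathbf R^{-1/2}(Av-\sigma(z))\|^2\big\}.\tag{6}
$$

With $\mathbf R_0$ in place of $\mathbf R$, the minimizer in (6) is $v(z)=M_0^{-1}A^{\sf T}\mathbf R_0^{-1}\sigma(z)$, which is linear in $z$. Define a matrix $Y$, with $m$ columns and $O(Z)$ rows, by

$$
Yz=\Big(z,\ \ \mu^{-1/2}v(z),\ \ \mu^{-1/2}\mathbf R_0^{-1/2}\big(Av(z)-\sigma(z)\big)\Big).
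$$

Then $\|Yz\|^2=\|z\|^2+\mu^{-1}\sigma(z)^{\sf T}\Sigma_0^{-1}\sigma(z)$. Since $\sum_e\|A_eu^0\|^2/r_e^0\le1$, we have $I\preceq Y^{\sf T}Y\preceq(1+1/\mu)I$.

Put $K=12m$. We use repeatedly that if every $1+z_e\in[1/t,t]$, then $\Sigma_0/t\preceq\Sigma\preceq t\Sigma_0$.

**Lemma 1.** *The point $z^*$ corresponding to $r^{\mu/2}$ satisfies $1+z^*_e\in[1/K,K]$ for all $e$, and $\|Yz^*\|^2\le11K^3$.*

*Proof.* Put $s_e=r_e^{\mu/2}/r_e^\mu$. Monotonicity of $\nabla\Phi$ gives $\sum_e(s_e+1/(2s_e))\le3m/2$, so $s_e\in[1/(3m),3m/2]$. Together with $r_e^0/r_e^\mu\in[1/7,4]$, this proves the first claim.

Regard $\Psi_\mu$ as a function of $z$. Since $\Psi_{\mu/2}(z^*)\le\Psi_{\mu/2}(0)$, we have $\Psi_\mu(z^*)-\Psi_\mu(0)\le\frac\mu2m\log K$. Let $\tau=1/(2K^2)$. Then $B(\tau z^*)\le K^2\tau^2B(z^*)=\frac\tau2B(z^*)$. By (5), $\Psi_\mu-B$ is convex. Centrality of $r^0$ now gives

$$
-\mu\le\Psi_\mu(\tau z^*)-\Psi_\mu(0)\le\tfrac\tau2\mu m\log K-\tfrac\tau2B(z^*).
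$$

Thus $B(z^*)\le5K^2\mu$, and $\|Yz^*\|^2\le mK^2+2KB(z^*)/\mu\le11K^3$. ∎

**Lemma 2.** *After $\tilde O(Z+N^3)$ preprocessing, any row of $Y$ can be computed in time $\tilde O(N)$. With high probability, the preprocessing also yields a matrix $H$ and a distribution $\pi$ on the rows of $Y$ such that*

$$
\tfrac14Y^{\sf T}Y\preceq H\preceq4Y^{\sf T}Y,\qquad(Yz)_a^2\le Cm\,\pi_a\|Yz\|^2\quad\text{for all }a,z .
$$

*Proof.* We expand $M_0^{-1}$ by (T3), as Grasedyck (2004) does for Kronecker sums. Let $W_{j,d}$ be $U^0$ multiplied by $e^{-t_jL_{d'}(r^0)}$ along every mode $d'\ne d$. By (T1), all these tensors can be computed in time $\tilde O(Z)$, and all the matrices $e^{-t_jL_d(r^0)}$ in time $\tilde O(N^2)$. The tensor with vectorization $v(z)$ is

$$
\sum_{j,d}\ \sum_{e\in E_d}\omega_je^{-t_j}\frac{z_e}{r_e^0}\ W_{j,d}\times_d\big(e^{-t_jL_d(r^0)}\Delta_e^{\sf T}\Delta_e\big).
$$

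In any entry, the coefficient of $z_e$ is therefore available in time $\tilde O(1)$. So a row of $Y$ costs $\tilde O(N)$. A full product $Yz$ costs $\tilde O(Z)$.

We now use the leverage score homotopy of Kapralov et al. (2014). Start with $\nu=1+1/\mu$ and $H=\nu I$. Suppose $H$ is within a factor two of $Y^{\sf T}Y+\nu I$. Logarithmically many products $YH^{-1/2}g$, with $g$ Gaussian, estimate all the numbers $Y_{a:}H^{-1}Y_{a:}^{\sf T}$ within a factor two. These are within a constant factor of the scores $Y_{a:}(Y^{\sf T}Y+\frac\nu2I)^{-1}Y_{a:}^{\sf T}$, which sum to at most $m$. By the matrix Chernoff bound, sampling $\tilde O(m)$ rows in proportion to the estimates gives a matrix within a factor two of $Y^{\sf T}Y+\frac\nu2I$.

Repeat until $\nu\le1$, when $H$ has the stated property. Let $\pi$ be the equal mixture of the uniform distribution and the normalized estimates for this final $H$. The second inequality follows from Cauchy–Schwarz. ∎

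Define the convex set

$$
\mathcal K=\big\{z:\ 1+z_e\in[1/K,K]\text{ for all }e,\quad z^{\sf T}Hz\le44K^3\big\}.
$$

It contains $0$ and $z^*$. Let $\mathcal K'$ be its neighborhood of radius $1/(4K)$ in the norm $\|z\|_H=(z^{\sf T}Hz)^{1/2}$. Since $H\succeq I/4$, every $z\in\mathcal K'$ satisfies

$$
1+z_e\in[1/(2K),2K],\qquad\|Yz\|^2=O(K^3),\qquad B(z)=O(K^4\mu).
$$

The next lemma is the main step.

**Lemma 3.** *After the preprocessing of Lemma 2, for any $z\in\mathcal K'$ and $\zeta\in(0,1)$, the value $B(z)$ can be estimated to within $\zeta\mu$ with high probability in time $\tilde O((N/\zeta)^C)$.*

*Proof.* Let $y=\big(v(z),\,\mathbf R^{-1/2}(Av(z)-\sigma(z))\big)$. Its coordinates are known multiples of coordinates of $Yz$, with $y_a^2\le2K\mu(Yz)_a^2$. Restrict $\pi$ to these coordinates and renormalize it. Any coordinate of $y$ can be computed in time $\tilde O(N)$, and

$$
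\|y\|^2\le\max_a\,y_a^2/\pi_a=O(K^5\mu).\tag{7}
$$

Let $\Theta$ stack $I$ on top of $\mathbf R^{-1/2}A$, so that $\Theta^{\sf T}\Theta=M=M(r)$. By (6) and (T3),

$$
2B(z)=\min_w\|y+\Theta w\|^2=\|y\|^2-y^{\sf T}\Theta M^{-1}\Theta^{\sf T}y=\|y\|^2-\sum_j\|T_jy\|^2,
$$

where $T_j=\sqrt{\omega_j}\,e^{-t_jM/2}\Theta^{\sf T}$.

We claim that all absolute row and column sums of $T_j$ are at most $2N$. Put $P_d=e^{-t_jL_d(r)/2}$, which is doubly stochastic. By (T3), $\omega_je^{-t_jx}\le2/x$ on an interval $[1,\kappa']$ containing the spectra of $M$ and of every $I+L_d$. The first block of columns of $T_j$ is $\sqrt{\omega_je^{-t_j}}\bigotimes_dP_d$, and its scalar factor is at most $\sqrt2$. The block for $e\in E_d$ is the Kronecker product of the matrices $P_{d'}$, $d'\ne d$, with the column vector

$$
p_e=\sqrt{\omega_j/r_e}\ e^{-t_j(I+L_d)/2}\Delta_e^{\sf T}.
$$

Because $I+L_d\succeq\Delta_e^{\sf T}\Delta_e/r_e$,

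$$
\|p_e\|_2^2\le2\Delta_e(I+L_d)^{-1}\Delta_e^{\sf T}/r_e\le2 .
$$

Row sums are thus at most $\sqrt2(m+1)$ and column sums at most $\sqrt{2N}$, which proves the claim. The product form also lets us compute any absolute row or column sum, and sample from any row or column in proportion to absolute values, in time $\tilde O(N^C)$.

Fix $j$ and write $T=T_j$. Let $\mathrm{row}(i)$ and $\mathrm{col}(a)$ be its absolute row and column sums. Draw $a$ from $\pi$, then $i$ with probability $|T_{ia}|/\mathrm{col}(a)$, then $b$ with probability $|T_{ib}|/\mathrm{row}(i)$. The variable

$$
\chi=\mathrm{sign}(T_{ia}T_{ib})\,\mathrm{col}(a)\,\mathrm{row}(i)\,y_ay_b/\pi_a
$$

has mean $\|Ty\|^2$. Its second moment satisfies

$$
\mathbb E\chi^2=\sum_{a,i,b}\frac{y_a^2}{\pi_a}\,y_b^2\,|T_{ia}||T_{ib}|\,\mathrm{col}(a)\,\mathrm{row}(i)\le(2N)^4\,\|y\|^2\max_a\frac{y_a^2}{\pi_a}.
$$

By (7), this is at most $N^C\mu^2$. Likewise $y_a^2/\pi_a$ is unbiased for $\|y\|^2$ and bounded by $N^C\mu$. Taking a median of means for each of the $\tilde O(1)$ terms completes the proof. ∎

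### D.2 Proof of the Theorem

We first check that $B/\mu$ is smooth on $\mathcal K'$. Fix a direction $h$, let $\dot{\mathbf R}$ be the corresponding derivative of $\mathbf R$, and put $\lambda=\Sigma^{-1}Ax=\lambda^0-\Sigma^{-1}\sigma(z)$. By (4),

$$
\nabla^2B(z)[h,h]=(\dot{\mathbf R}\lambda)^{\sf T}\Sigma^{-1}(\dot{\mathbf R}\lambda)\le4K\mu\|Yh\|^2+16K^2\|h\|^2B(z)=O(K^6\mu)\,\|h\|_H^2 .
$$

The inequality splits $\lambda$ into its two terms. For the first it uses $\dot{\mathbf R}\lambda^0=\sigma(h)$. For the second it uses $\mathbf R\preceq\Sigma$ and $|\dot r_e/r_e|\le2K\|h\|$.

By (5), $\Psi_{\mu/2}/\mu$ is the sum of $B/\mu$ and an explicitly known convex function of $z$. Minimize it over $\mathcal K$ by the conditional gradient method, linearizing only $B/\mu$. Each step solves an explicit convex problem in $m$ variables, which takes time $\tilde O(N^C)$ at accuracy $1/10$.

The $H$-diameter of $\mathcal K$ is $O(K^{3/2})$. Suppose the gradients are accurate to $g$ in the norm dual to $\|\cdot\|_H$. A step of length $s$ then turns an optimality gap $\mathcal G$ into at most

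$$
(1-s)\,\mathcal G+s\big(\tfrac1{10}+O(gK^{3/2})\big)+O(K^9s^2).
$$

With step lengths $2/(t+2)$, the gap after $t$ steps is at most $\frac1{10}+O(gK^{3/2})+O(K^9/t)$. This is below $1/2$ when $t$ and $1/g$ are suitable polynomials in $N$.

We obtain the gradients by finite differences of step $s'\le1/(4K)$ along an $H$-orthonormal basis, using Lemma 3. Each coordinate has error $O(K^6s'+\zeta/s')$, so inverse polynomial choices of $s'$ and $\zeta$ suffice. Since $z^*\in\mathcal K$, the output is $\mu/2$-central. There are $O(\log(m/\epsilon))$ halvings of $\mu$, which proves the bound $\tilde O(Z+N^C)$.

For the other bound, put $w=\Sigma^{-1}\dot{\mathbf R}\lambda$. By (4), the second and third directional derivatives of $\Phi$ are $w^{\sf T}\Sigma w$ and $-3w^{\sf T}\dot{\mathbf R}w$. The third is therefore at most $3\max_e|\dot r_e/r_e|$ times the second in absolute value. So $\Phi$ is compatible with the logarithmic barrier in the sense of Nesterov and Nemirovskii (1994, Section 3.2). Their path following method reaches a central point with $\mu\le\epsilon^2/(8m)$ in $\tilde O(\sqrt m)$ Newton steps.

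In the coordinates $z$ centered at the current point, the Hessian of $\Psi_\mu/\mu$ is $Y^{\sf T}Y$. The gradient and a product with this Hessian each cost $\tilde O(Z)$. Lemma 2 supplies a preconditioner with constant condition number in time $\tilde O(Z+N^3)$. Each Newton step thus costs $\tilde O(Z+N^3)$, which gives the second bound. ∎

## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P. and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. *SODA*.

Bach, F., Jenatton, R., Mairal, J. and Obozinski, G. (2012). Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning* 4.

Beck, A. and Teboulle, M. (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31.

Beylkin, G. and Monzón, L. (2010). Approximation by exponential sums revisited. *Applied and Computational Harmonic Analysis* 28.

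Chi, E. C., Allen, G. I. and Baraniuk, R. G. (2017). Convex biclustering. *Biometrics* 73.

Chi, E. C., Gaines, B. R., Sun, W. W., Zhou, H. and Yang, J. (2020). Provable convex co-clustering of tensors. *Journal of Machine Learning Research* 21.

Chi, E. C., Hu, L., Saibaba, A. K. and Rao, A. U. K. (2019). Going off the grid: iterative model selection for biclustered matrix completion. *Journal of Computational and Graphical Statistics* 28.

Datar, M., Immorlica, N., Indyk, P. and Mirrokni, V. S. (2004). Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*.

Forsythe, G. E. and Leibler, R. A. (1950). Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation* 4.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Grasedyck, L. (2004). Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. *Computing* 72.

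Halpern, B. (1967). Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society* 73.

Han, R., Luo, Y., Wang, M. and Zhang, A. R. (2022). Exact clustering in tensor block model: statistical optimality and computational limit. *Journal of the Royal Statistical Society B* 84.

Ho, N., Lin, T. and Jordan, M. I. (2019). On structured filtering-clustering: global error bound and optimal first-order algorithms. arXiv:1904.07462.

Kapralov, M., Lee, Y. T., Musco, C., Musco, C. and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. *FOCS*.

Li, J., Rao, S. and Wang, D. (2025). Congestion-approximators from the bottom up. *SODA*.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Orecchia, L., Sachdeva, S. and Vishnoi, N. K. (2012). Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. *STOC*.

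Peng, R. (2016). Approximate undirected maximum flows in O(m polylog(n)) time. *SODA*.

Sachdeva, S. and Vishnoi, N. K. (2014). Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science* 9.

Sherman, J. (2013). Nearly maximum flows in nearly linear time. *FOCS*.

Spielman, D. A. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications* 35.

Touw, D. J. W., Groenen, P. J. F. and Terada, Y. (2022). Convex clustering through MM: an efficient algorithm to perform hierarchical clustering. arXiv:2211.01877.

Wang, Z., Yuan, Y., Ma, J., Zeng, T. and Sun, D. (2023). Randomly projected convex clustering model: motivation, realization, and cluster recovery guarantees. arXiv preprint.

Weylandt, M. (2019). Splitting methods for convex bi-clustering and co-clustering. arXiv:1901.06075.

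Xue, G. and Ye, Y. (1997). An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM Journal on Optimization* 7.
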